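# Provably Fast Density-Based Clustering Beyond the LSH Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a locality-sensitive hash family with collision probabilities $p_1>p_2$, the LSH-DBSCAN algorithm approximates DBSCAN in time $\tilde O(n^{1+\rho}m^{1-\rho})$, where $m$ is the MinPts parameter and $\rho=\log p_1/\log p_2$. We show that every such family supports an explicit, strictly smaller exponent $\rho^*$, with the same guarantee and no assumption on the data. For $p_2<1/2$, our exponent also beats the one obtained by embedding the hash values into Euclidean space and applying optimal data-dependent hashing. It matches a lower bound for bucketing schemes on random strings. In Euclidean space, we improve the runtime polynomially for $m=n^\kappa$ with any fixed $0<\kappa<1$, and obtain almost-linear time for $c$-approximation once $m\ge n^{50/c^2}$.

## 1 Introduction

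Density-based clustering groups points that can be joined through crowded regions of a dataset and discards the rest as noise. Its standard formulation is DBSCAN (Ester et al., 1996). A point is *core* if at least $m$ points lie within distance $\varepsilon$ of it, and core points within distance $\varepsilon$ of each other share a cluster. Checking all pairs takes quadratic time.

Gan & Tao (2017) allowed a factor $c$ of slack in the radius and obtained linear time in fixed dimension. Okkels et al. (2025) treated high dimensions with locality-sensitive hashing (LSH), under an assumption on neighborhood sizes. The paper *Provably Fast Density-Based Clustering in High Dimensions*, cited below as [PFC], removed that assumption. Its main result (Theorem 3.1 there) turns any LSH family into an algorithm using $\tilde O(n^{1+\rho}m^{1-\rho})$ hash and distance computations, where $\rho$ is the exponent of Indyk & Motwani (1998):

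$$\rho_{\rm LSH}=\frac{\log(1/p_1)}{\log(1/p_2)}.$$

There is a second known way to use the same family. One can replace each hash value by a random bit and apply the data-dependent structure of Andoni & Razenshteyn (2015) to the resulting vectors. This solves near neighbor search with exponent

$$\rho_{\rm emb}=\frac{1-p_1}{1+p_1-2p_2}.$$

Neither exponent dominates the other, which suggests the following question:

*How fast can one cluster worst-case data with a given hash family?*

**Our Contributions.** For $p_2<1/2$, define $\rho^*$ by

$$1+\rho^*=\log_K\Big(1+\frac{K-1}{p_1}\Big),\qquad K=\frac{1-p_2}{p_2}. \tag{1}$$

For $p_2\ge1/2$, set $\rho^*=\rho_{\rm emb}$.

**Theorem 1.1** (informal; see Theorem 3.1). *Every LSH family yields approximate* DBSCAN *with $n^{1+\rho^*+\eta}m^{1-\rho^*}$ operations, for any fixed $\eta>0$. We always have $\rho^*<\rho_{\rm LSH}$, and $\rho^*<\rho_{\rm emb}$ whenever $p_2<1/2$.*

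| $p_1$ | $p_2$ | $\rho_{\rm LSH}$ | $\rho_{\rm emb}$ | $\rho^*$ |
|---|---|---|---|---|
| 0.5 | 0.25 | 0.500 | 0.500 | **0.465** |
| 0.5 | 0.1 | 0.301 | 0.385 | **0.289** |
| 0.7 | 0.2 | 0.222 | 0.231 | **0.201** |
| 0.9 | 0.2 | 0.065 | 0.067 | **0.058** |

The new algorithm is for $p_2<1/2$; the other case follows from the embedding. It also improves the exponent for Jaccard distance on equal-size sets (Corollary 3.1). When $1/p_2\ge 3$ is an integer, no bucketing scheme chosen in advance does better, even on random inputs (Theorem 3.3).

Our second result concerns Euclidean space, where the bound of [PFC] grows to $n^2$ as $m$ grows.

**Theorem 1.2** (informal; see Theorem 3.2). *In $\mathbb R^d$, the bound of* [PFC] *can be improved polynomially for every $c>1$ and $m=n^\kappa$ with $0<\kappa<1$. If $m\ge n^{50/c^2}$, time $dn^{1+o(1)}$ suffices.*

We do not improve the Euclidean exponent $1+1/(2c^2-1)$ for constant $m$. That exponent already comes from a data-dependent structure. No LSH family with constant collision probabilities attains it in high dimensions (O'Donnell et al., 2014), so Theorem 1.1 cannot be applied on top of it.

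**Related Work.** The closest work is that of Ahle & Knudsen (2020), whose supermajority filters attain the value (1) on random sets of density $p_2$. On sparse worst-case sets their exponent tends to $\rho_{\rm LSH}$, the Chosen Path bound of Christiani & Pagh (2017). Dubiner (2010) developed the theory of bucketing for random inputs, including its description by pairs of exponents. Our contribution is to attain the random-input exponent on all inputs, for batches of queries. Andoni & Razenshteyn (2015) did this in Euclidean space by a geometric decomposition.

Removing points that are similar to much of a subproblem appears in Christiani et al. (2018). Hashing guarantees that hold only on average over the data appear in Andoni, Razenshteyn & Shekel Nosatzki (2017) and Kush et al. (2021). Our random reweighting is in the spirit of stochastic localization (Eldan, 2013). Matrix multiplication gives better bounds than ours when $p_1$ is sufficiently close to $p_2$ (Valiant, 2012; Alman et al., 2016). Theorem 1.2 is a reduction to the trade-off of Andoni et al. (2017), and sampling candidate core points goes back at least to Jang & Jiang (2019).

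**Organization of the Paper.** Section 2 fixes definitions. Section 3 gives the algorithms and formal statements, which are proved in Appendix A. We report no experiments.

## 2 PRELIMINARIES

The dataset $P$ consists of $n$ points with a metric $\mathsf d$, and $N_r(p)=\{x\in P:\mathsf d(p,x)\le r\}$. Arithmetic on reals has unit cost.

### 2.1 PRELIMINARIES ON DBSCAN

**Definition 2.1** (DBSCAN). A point $p$ is *$r$-core* if $|N_r(p)|\ge m$. The *$r$-clusters* are the components of the graph joining $r$-core points at distance at most $r$.

**Definition 2.2** (Approximate DBSCAN). A family of disjoint clusters is a *$c$-approximate $(\varepsilon,m)$-DBSCAN clustering* if each $(\varepsilon/c)$-cluster lies inside one of its members, and each member lies inside an $\varepsilon$-cluster.

This is the guarantee of [PFC]. In particular, the threshold $m$ is not relaxed.

### 2.2 PRELIMINARIES ON LOCALITY-SENSITIVE HASHING

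**Definition 2.3** (LSH family). A distribution $\mathcal H$ over functions is *$(r,R,p_1,p_2)$-sensitive* if points at distance at most $r$ collide with probability at least $p_1$, and points at distance more than $R$ collide with probability at most $p_2$.

As in [PFC], $0<p_2<p_1<1$ are constants. Let $T\ge1$ bound the time to compute a distance and to draw or evaluate a hash function.

**Definition 2.4** (Batch search). A call $\mathrm{Search}(A,B)$ at radii $(r,R)$ may *answer* each query $y\in B$ with a point of $A$ within distance $R$ of it. A pair at distance at most $r$ is *near*. Each query with a near point in $A$ must be answered with probability at least $1/2$. Every call uses fresh randomness.

**Fact 2.1** (Andoni et al., 2017). *Fix $b>1$ and let $\sigma=1-1/b^2$. Suppose that $\rho_q,\rho_u\ge0$ satisfy*

$$\sqrt{\rho_q}+\sigma\sqrt{\rho_u}\ge\sqrt{1-\sigma^2}.$$

*Then a $b$-approximate near neighbor structure on $N$ points of $\mathbb R^d$ can be built in time $dN^{1+\rho_u+o(1)}$ and queried in time $dN^{\rho_q+o(1)}$, with success probability at least $2/3$ per query. In particular, one may take $\rho_q=\rho_u=1/(2b^2-1)$.*

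## 3 FASTER ALGORITHMS FOR DBSCAN

**Theorem 3.1.** *Suppose that $P$ has an $(\varepsilon/c,\varepsilon,p_1,p_2)$-sensitive family, and fix $\eta>0$. For all $m\le n$ and $\delta\in(0,1/2)$, a $c$-approximate $(\varepsilon,m)$-DBSCAN clustering can be computed with probability at least $1-\delta$ in expected time*

$$O\big(T\cdot n^{1+\rho^*+\eta}\,m^{1-\rho^*}\log(n/\delta)\big).$$

*The hidden constant depends only on $p_1,p_2,\eta$. Moreover, $\rho^*<\rho_{\rm LSH}$, and $\rho^*<\rho_{\rm emb}$ if $p_2<1/2$.*

**Corollary 3.1.** *Let $P$ consist of sets of size $s$ under Jaccard distance. Let $c>1$ and $2/3<\varepsilon<1$, and put $j_1=1-\varepsilon/c$ and $j_2=1-\varepsilon$. The bound of Theorem 3.1 holds with $T=O(s)$ and $p_i=2j_i/(1+j_i)$, for a universe of any size.*

For example, at similarity thresholds $1/3$ and $1/7$ and constant $m$, both Chosen Path and the Euclidean embedding give runtime exponent $3/2$. Ours is arbitrarily close to $\log_3 5<1.465$.

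**Theorem 3.2.** *Fix $c>1$, let $\sigma=1-1/c^2$, and let $P\subset\mathbb R^d$. With high probability, a $c$-approximate $(\varepsilon,m)$-DBSCAN clustering can be computed in the following expected times.*

*(a) If $m=\lceil n^\kappa\rceil$ for a fixed $\kappa\in(0,1)$, the time is $d\,n^{1+e+o(1)}m$, where*

$$e=\frac{\max\{0,\sqrt{1-\kappa}-\sigma\}^2}{1-\sigma^2}.$$

*(b) If $m\ge n^{50/c^2}$, the time is $dn^{1+o(1)}$.*

In the notation of (a), the bound of [PFC] has $e=(1-\kappa)(1-\sigma)^2/(1-\sigma^2)$, which is strictly larger.

### 3.1 THE CLUSTERING ALGORITHM

**Algorithm overview.** We reduce both phases of DBSCAN to batch search.

1. **Core point identification.** Splitting the data into random groups lets each query collect many distinct neighbors at once.
2. **Cluster formation.** We merge components in phases, as in Borůvka's algorithm.

---

**Algorithm 1** Cluster$(P)$, with all searches at radii $(\varepsilon/c,\varepsilon)$

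1. Set $D(y)\leftarrow\emptyset$ for each $y\in P$.
2. Repeat $\lceil4\ln(2nm/\delta)\rceil$ times:
   - Put each point into one of $2m$ groups, independently and uniformly.
   - Cut the groups into blocks of size at most $\lceil n/m\rceil$, using at most $3m$ blocks in total.
   - For each block $A$, run $\mathrm{Search}(A,P)$ and add any answer for $y$ to $D(y)$.
3. Let $\widehat C=\{y:|D(y)|\ge m\}$ and return $\mathrm{Link}(\widehat C,\widehat C)$.

---

**Algorithm 2** Link$(P_1,P_2)$

1. Make each point of $P_1\cup P_2$ a *live* singleton component.
2. While live components remain:
   - Repeat $\lceil8\ln(4n/\delta)\rceil$ times: color each live component red or blue uniformly at random. Search the red part of $P_1$ with the blue part of $P_2$ as queries, and the red part of $P_2$ with the blue part of $P_1$ as queries.
   - Retire each live component containing no endpoint of a reported pair. Merge the others along the reported pairs.
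3. Return the components.

---

### 3.2 THE SEARCH ALGORITHM

**Algorithm overview.** Ordinary LSH discards a pair as soon as one hash function separates it. We instead mark a few buckets and multiply the weights of their points by a constant. Markings that hit much of the current weight are chosen more often. After several rounds, we subsample by weight and recurse.

The analysis of one step needs only the *average* collision probability under the current weights. A cleaning operation keeps this average at most about $p_2$, so we never need to decompose the data into pseudorandom pieces.

The main difficulty is that $A$ and $B$ may be clustered differently, so that one point of a near pair gains weight faster than the other. We therefore use several *types* of step, which favor the two sides to different degrees. A type is a tuple of constants $(\theta_1,\theta_2,\Lambda_1,\Lambda_2,\gamma,\zeta)$. Appendix A.1 chooses a finite list of types and the constants $\ell,k,j_0,f$. Below, $N\ge2$ bounds the sizes of the original two sets.

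---

**Algorithm 3** Step, on sets $A,B$ with weights $W$

1. Let $\mu$ be the distribution on $A$ proportional to $W$. Draw $\lceil\zeta^{-1}\ln(N/\zeta)\rceil$ points from $\mu$. Answer and delete each query within distance $\varepsilon$ of a drawn point. Stop if $B$ is empty.
2. Let $\nu$ be the distribution on the remaining queries proportional to $W$.
3. Draw $h\sim\mathcal H$, and independent marks $\xi_i\sim\mathrm{Bernoulli}(\gamma)$ for its buckets. With $\mu_i,\nu_i$ the masses of bucket $i$, put
$$Z_1=1+\Lambda_1\sum_i\mu_i\xi_i,\qquad Z_2=1+\Lambda_2\sum_i\nu_i\xi_i.$$
4. Accept with probability $\big(\frac{Z_1}{1+\Lambda_1}\big)^{\theta_1}\big(\frac{Z_2}{1+\Lambda_2}\big)^{\theta_2}$. Otherwise return to line 3.
5. Multiply $W(x)$ by $(1+\Lambda_1\xi_{h(x)})/Z_1$ for $x\in A$, and $W(y)$ by $(1+\Lambda_2\xi_{h(y)})/Z_2$ for $y\in B$.

---

**Algorithm 4** Search$(A,B)$, treating $A$ and $B$ as disjoint copies

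1. If either set is empty, return. At recursion depth $\lceil\log_kN\rceil$, compare all pairs and return.
2. Repeat $f$ times, independently and on fresh copies of $A$ and $B$:
   - Set all weights to $1$ and draw $j$ uniformly from $\{1,\dots,j_0\}$.
   - Perform $j$ *rounds*. A round picks a uniformly random type and runs $\ell$ steps of that type.
   - Keep each remaining point $z$ independently with probability $\min\{1,W(z)/k\}$, and recurse on the kept sets $A',B'$.

---

### 3.3 A MATCHING LOWER BOUND FOR BUCKETING

Let $p_2=1/q$ for an integer $q\ge3$. Draw $n$ uniform strings in $[q]^d$ for each of $A$ and $B$, independently except for one planted pair $(x,y)$. Each coordinate of $y$ copies $x$ with probability $\sigma_0=(p_1-p_2)/(1-p_2)$ and is otherwise uniform.

When $d=\omega(\log n)$, with high probability the planted pair agrees in a $p_1\pm o(1)$ fraction of coordinates and all other pairs in a $p_2\pm o(1)$ fraction. Sampling a coordinate is then an LSH family with these probabilities, and approximate DBSCAN with $m=2$ must find the planted pair.

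A *bucketing scheme* is a list of pairs $F_i,G_i\subseteq[q]^d$ chosen before the points are drawn. Its cost is $\sum_i(1+|A\cap F_i||B\cap G_i|)$.

**Theorem 3.3.** *A bucketing scheme that puts the planted pair in some $F_i\times G_i$ with probability at least $1/2$ has expected cost $\Omega(n^{1+\rho^*})$.*

This is the standard hypercontractive argument (compare Dubiner, 2010; Ahle & Knudsen, 2020), included to identify the exponent. It is not a lower bound for arbitrary algorithms.

## A OMITTED PROOFS IN SECTION 3

### A.1 PROOF OF THEOREM 3.1

For Lemmas A.1 to A.3, assume $p_2<1/2$ and fix $\rho\in(\rho^*,1)$. Let

$$\Theta=\{(\theta_1,\theta_2)\in[\rho,1]^2:\theta_1+\theta_2=1+\rho\}.$$

The first lemma bounds the contribution of a bucket with masses $u,v$ by an expression that can be summed over buckets.

**Lemma A.1.** *For each $\theta\in\Theta$ there are $\Lambda_1,\Lambda_2>0$ and $a_1,a_2,a_3\ge0$ such that, with $\lambda_i=(1+\Lambda_i)^{\theta_i}-1$,*

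$$(1+\Lambda_1u)^{\theta_1}(1+\Lambda_2v)^{\theta_2}-1\le a_1u+a_2v+a_3uv\quad\text{for all }u,v\ge0, \tag{2}$$

$$a_1+a_2+a_3p_2<\lambda_1+\lambda_2+\lambda_1\lambda_2p_1. \tag{3}$$

*Proof.* By symmetry, assume $\theta_1\ge\theta_2$. If $\theta_1=1$, take $\Lambda_1=a_1=1$ and $a_2=a_3=\rho\Lambda_2$. Bernoulli's inequality gives (2). Inequality (3) becomes $\rho\Lambda_2(1+p_2)<\lambda_2(1+p_1)$, which holds for small $\Lambda_2$.

Now let $\theta_1<1$ and put $\alpha_i=1-\theta_i$. Then $0<\alpha_1\le\alpha_2$, $\alpha_1+\alpha_2+\rho=1$ and $\alpha_1<\theta_2$. Write $w=p_2$. We will choose $s,t>0$ and set $\Lambda_1=s/w$, $\Lambda_2=t/w$. Define

$$U(u)=\frac{1+\Lambda_1u}{1+s},\qquad V(v)=\frac{1+\Lambda_2v}{1+t},$$

$$J(s,t)=1+\alpha_1s+\alpha_2t-(1+s)^{\alpha_1}(1+t)^{\alpha_2}.$$

The function $J$ is convex and nonnegative on $(-1,\infty)^2$. Call $(s,t)$ *admissible* if its partial derivatives satisfy $sJ_s\le J$ and $tJ_t\le J$ there.

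*Step 1: for $s,t>0$, the ratio $J(zs,zt)/z^2$ is nonincreasing in $z$ on its whole domain, including negative $z$.*

Let $g(z)=(1+zs)^{\alpha_1}(1+zt)^{\alpha_2}$. Let the random variable $\omega$ take the values $s/(1+zs)$, $t/(1+zt)$ and $0$ with probabilities $\alpha_1$, $\alpha_2$ and $\rho$. Write $m_j=\mathbb E\omega^j$. Since $g'=m_1g$, $m_1'=-m_2$ and $m_2'=-2m_3$,

$$g'''/g=m_1^3-3m_1m_2+2m_3=\mathbb E\big[(\omega-m_1)^2(2\omega+m_1)\big]\ge0.$$

Taylor's formula gives $J(zs,zt)/z^2=-\int_0^1(1-y)g''(zy)\,dy$, which proves the claim. Differentiating at $z=1$ also gives

$$sJ_s+tJ_t\le2J. \tag{4}$$

*Step 2: an admissible pair yields (2).*

Let $\chi=J(s,t)/(st)$. We claim that

$$J(s',t')\ge\chi s't'\qquad\text{for }-1<s'\le s,\ -1<t'\le t. \tag{5}$$

This is clear if $s't'\le0$. If $s'=s$ and $0<t'\le t$, convexity and admissibility give

$$J(s,t')\ge J(s,t)-(t-t')J_t(s,t)\ge J(s,t)\,t'/t.$$

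The edge $t'=t$, $0<s'\le s$ is symmetric. Every other point with $s't'>0$ is $z$ times a point on one of these two edges, for some nonzero $z\le1$. Step 1 therefore proves (5).

Apply (5) with $s'=1/U-1$ and $t'=1/V-1$, and multiply by $UV$:

$$U^{\theta_1}V^{\theta_2}\le\rho UV+\alpha_2U+\alpha_1V-\chi(1-U)(1-V).$$

The right side is affine in each of $u$ and $v$. Equality holds at $u=v=0$ and at $u=v=w$. Multiplying by $(1+s)^{\theta_1}(1+t)^{\theta_2}$ thus gives (2), with

$$1+w(a_1+a_2+a_3w)=(1+s)^{\theta_1}(1+t)^{\theta_2}. \tag{6}$$

The $a_i$ are nonnegative because the left side of (2) is nonnegative for all $u,v\ge0$.

*Step 3: a range of pairs for which (6) implies (3).*

Let $p=(K-1)/(K^{1+\rho}-1)$. By (1), $w<p<p_1$. Let $X,Y$ be bits with joint probabilities

$$\pi_{11}=wp,\qquad \pi_{01}=\pi_{10}=w(1-p),\qquad \pi_{00}=1-2w+wp.$$

Then $\pi_{00}=K^{1+\rho}\pi_{11}$. Fix $t=K-1$, so that $V(0)=1/K$, $V(1)=K$ and $1+t/w=K^2$. Put

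$$F(s)=\mathbb E\big[U(X)^{\theta_1}V(Y)^{\theta_2}\big]=\frac{1+w(\lambda_1+\lambda_2+\lambda_1\lambda_2p)}{(1+s)^{\theta_1}(1+t)^{\theta_2}}.$$

By (6) and $p<p_1$, it suffices to find an admissible $(s,t)$ with $F(s)\ge1$. At $s=t$,

$$F(t)=\pi_{00}+\pi_{11}+\pi_{01}\big(K^{\theta_1-\theta_2}+K^{\theta_2-\theta_1}\big)\ge1.$$

Let $\bar V(i)=\mathbb E[V(Y)^{\theta_2}\mid X=i]$. As $s$ grows, $(U(0),U(1))$ moves monotonically along the line $\mathbb EU(X)=1$. On this line $F$ is concave, and it is largest where $U^{\alpha_1}$ is proportional to $\bar V$ on $\{0,1\}$. The maximizer $s_*$ therefore satisfies

$$(1+s_*/w)^{\alpha_1}=\frac{\bar V(1)}{\bar V(0)}
=K\,\frac{\pi_{00}K^{-\theta_1}+\pi_{01}K^{-\theta_2}}{\pi_{11}K^{\theta_1}+\pi_{01}K^{\theta_2}}
\ge K\,\frac{(1-w)K^{-\theta_1}}{wK^{\theta_1}}=K^{2\alpha_1}.$$

Hence $s_*\ge t$, and $F\ge1$ throughout $[t,s_*]$.

*Step 4: some $s\in[t,s_*]$ is admissible.*

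By (4), the closed sets $\{s:sJ_s\le J\}$ and $\{s:tJ_t\le J\}$ cover this interval. Since the interval is connected, it suffices to show that each set meets it.

At $s=t$, we have $J_s/\alpha_1=J_t/\alpha_2>0$. Thus $sJ_s\le tJ_t$, and (4) puts $t$ in the first set.

Now take $s=s_*$ and let $\Delta(z)=U(z)^{\alpha_1}-V(z)^{\theta_2}$. A direct calculation gives

$$\frac{J-tJ_t}{(1+s)^{\alpha_1}}=\frac{1+\alpha_1s}{(1+s)^{\alpha_1}}-\frac{1+\theta_2t}{(1+t)^{\theta_2}}=\Delta(0)+w\Delta'(0).$$

We show that this is nonnegative. At the maximizer, $\bar V(i)=F(s_*)U(i)^{\alpha_1}\ge U(i)^{\alpha_1}$ for $i=0,1$. Averaging yields

$$(1-w)\Delta(0)+w\Delta(1)\le0. \tag{7}$$

For some $c_1,c_2>0$,

$$\Delta''(z)=-c_1(1+\Lambda_1z)^{\alpha_1-2}+c_2(1+\Lambda_2z)^{\theta_2-2}.$$

Since $\Lambda_1\ge\Lambda_2$ and $\alpha_1<\theta_2$, the magnitude of the first term decreases relative to the second. So $\Delta''$ changes sign at most once on $[0,1]$, from negative to positive.

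The chord slope $\varphi(z)=(\Delta(z)-\Delta(0))/z$ satisfies $z^2\varphi'(z)=\int_0^zy\Delta''(y)\,dy$. Consequently, once $\varphi'$ is positive it stays positive. Suppose that $\Delta(0)+w\Delta'(0)<0$. Since $\Delta(w)=0$, this says $\varphi(w)>\varphi(0^+)$, and so $\varphi(1)>\varphi(w)$. The last inequality is the negation of (7). Thus $s_*$ lies in the second set. $\square$

Fix a near pair $(x,y)\in A\times B$. Let $M_x,M_y$ be the factors by which a step multiplies their weights. They lie in $[1/\Gamma,\Gamma]$, where $\Gamma=1+\max\{\Lambda_1,\Lambda_2\}$. For the analysis only, set $M_x=M_y=\Gamma$ in the step that answers $y$ and in all later steps.

**Lemma A.2.** *There are a finite list of types and a constant $\beta>1$ with the following property. For each $\theta\in\Theta$, some listed type satisfies $\mathbb E[M_x^{\theta_1}M_y^{\theta_2}]\ge\beta$ from every state.*

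*Proof.* Fix $\theta$ and take the constants of Lemma A.1. Let $a=a_1+a_2+a_3$ and $\gamma\le\min\{1,1/a\}$.

A query whose $\varepsilon$-ball has $\mu$-mass more than $\zeta$ survives line 1 with probability at most $\zeta/N$. With probability at least $1-\zeta$, no such query survives. Condition on such an outcome, and suppose first that $y$ remains. Then

$$\mathbb E_h\sum_i\mu_i\nu_i\le p_2+\zeta.$$

Let $\mathbb E_0$ denote expectation over a single draw in line 3. Rejection sampling tilts this law by $Z_1^{\theta_1}Z_2^{\theta_2}$, so

$$\mathbb E\big[M_x^{\theta_1}M_y^{\theta_2}\big]=\frac{\mathbb E_0\big[(1+\lambda_1\xi_{h(x)})(1+\lambda_2\xi_{h(y)})\big]}{\mathbb E_0\big[Z_1^{\theta_1}Z_2^{\theta_2}\big]}.$$

The numerator is at least $1+\gamma(\lambda_1+\lambda_2+\lambda_1\lambda_2p_1)$.

For the denominator, use $Z_1\le\prod_i(1+\Lambda_1\mu_i\xi_i)$ and the analogous bound on $Z_2$. Let $S_h=a_1+a_2+a_3\sum_i\mu_i\nu_i\le a$. Independence of the marks and (2) give

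$$\mathbb E_0\big[Z_1^{\theta_1}Z_2^{\theta_2}\mid h\big]\le\prod_i\big(1+\gamma(a_1\mu_i+a_2\nu_i+a_3\mu_i\nu_i)\big)\le e^{\gamma S_h}\le1+\gamma S_h+\gamma^2a^2.$$

The ratio is therefore at least

$$Q=\frac{1+\gamma(\lambda_1+\lambda_2+\lambda_1\lambda_2p_1)}{1+\gamma(a_1+a_2+a_3(p_2+\zeta))+\gamma^2a^2}.$$

If $y$ has been answered, then $M_x^{\theta_1}M_y^{\theta_2}\ge(1+\lambda_1)(1+\lambda_2)\ge Q$ as well. By (3), choosing first $\gamma$ and then $\zeta$ small enough makes $(1-\zeta)Q>1$.

Keeping this type and replacing the exponents by $\theta'\in\Theta$ multiplies the expectation by at least $\Gamma^{-2|\theta_1'-\theta_1|}$. So the type works on a neighborhood of $\theta$, with a uniform constant greater than $1$. Compactness of $\Theta$ gives a finite list. $\square$

Choose $\ell$ so that $\beta^\ell$ is at least four times the number of types. Let $u_j,v_j$ be the logarithms of the weights of $x,y$ after $j$ rounds. Each changes by at most a constant $L$ per round. Conditioned on any history, Lemma A.2 gives

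$$\mathbb E\,e^{\theta_1(u_{j+1}-u_j)+\theta_2(v_{j+1}-v_j)}\ge4\qquad\text{for every }\theta\in\Theta. \tag{8}$$

**Lemma A.3.** *There is a constant $C\ge1$ such that, for each integer $k\ge3$ and a suitable $j_0=O(\log k)$, one repetition in Algorithm 4 satisfies the following.*

1. *$\mathbb E|A'|\le|A|/k$, $\ \mathbb E|B'|\le|B|/k$, and $\mathbb E[|A'||B'|]\le|A||B|/k^2$.*
2. *With probability at least $k^{-1-\rho}/(C\ln k)$, either $y$ is answered or $(x,y)\in A'\times B'$.*

*Proof.* Reweighting preserves the total weight of each side, and deletion only lowers it. Given the weights, the two sides are sampled independently. This proves the first item.

For the second, let $H=2L^2$ and define

$$\ln\Psi(u,v)=\frac{1+\rho}2(u+v)-\frac{1-\rho}2\sqrt{(u-v)^2+H^2}.$$

Then

$$\Psi(u,v)\le e^{\min\{u,v\}+\rho\max\{u,v\}}. \tag{9}$$

The gradient of $\ln\Psi$ always lies in $\Theta$. The function $\sqrt{z^2+H^2}$ has second derivative at most $1/H$, and $u-v$ moves by at most $2L$ in a round. Hence the change in $\ln\Psi$ is at least its linear approximation minus $L^2/H=1/2$. Write $\Psi_j=\Psi(u_j,v_j)$. Applying (8) with $\theta$ equal to the gradient shows that $2^{-j}\Psi_j$ is a submartingale.

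Let $\tau\ge1$ be the first $j$ with $\max\{u_j,v_j\}\ge\ln k$, and set $j_0=\lceil\log_2(2k^{1+\rho}/\Psi_0)\rceil$. Before time $\tau$, inequality (9) gives $\Psi_j\le k^{1+\rho}$. Optional stopping at $\min\{\tau,j_0\}$ yields

$$\Psi_0\le\mathbb E\big[\Psi_\tau\mathbf 1_{\tau\le j_0}\big]+\Psi_0/2.$$

Suppose that the algorithm subsamples after exactly $\tau$ rounds and has not answered $y$. The larger of the two weights lies in $[k,ke^L]$. By (9), both points are kept with probability

$$\min\{1,e^{\min\{u_\tau,v_\tau\}}/k\}\ge e^{-L}e^{\min\{u_\tau,v_\tau\}}/k\ge e^{-2L}k^{-1-\rho}\Psi_\tau.$$

The last quantity is at most $1$, so it also bounds the success probability from below when $y$ has been answered. The number of rounds is uniform and independent of the process. The overall success probability is thus at least $e^{-2L}k^{-1-\rho}\Psi_0/(2j_0)$. Neither $L$ nor $\Psi_0$ depends on $k$. $\square$

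**Lemma A.4.** *For all $p_1>p_2$ and $\eta>0$, batch search at radii $(\varepsilon/c,\varepsilon)$ on sets of size at most $N$ takes expected time $O(TN^{1+\rho^*+\eta})$.*

*Proof.* First let $p_2<1/2$. Choose $\rho\in(\rho^*,1)$ with $\rho\le\rho^*+\eta/3$. Let $f=\lceil2Ck^{1+\rho}\ln k\rceil$, where $k$ is a constant so large that $\log_kf\le1+\rho+\eta/3$.

We show by induction from the leaves that a call containing a near pair $(x,y)$ answers $y$ with probability at least $1/2$. This is clear at a leaf. At any other call, Lemma A.3 and the inductive hypothesis show that each repetition, including its recursive call, succeeds with probability at least $1/f$. All $f$ repetitions fail with probability at most $1/e$.

Each step needs $O(1)$ draws in expectation. So an internal call on $(A,B)$ costs $O(T(1+|A|+|B|)\log N)$, excluding recursion. Regard the recursion as a complete $f$-ary tree of depth $D=\lceil\log_kN\rceil$. By Lemma A.3, a call at depth $i$ has expected size at most $2N/k^i$, and a leaf has at most one pair in expectation. Since $f\ge2k$, the total time is $O(Tf^D\log N)=O(TN^{1+\rho^*+\eta})$.

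For $p_2\ge1/2$, draw $O(\log N)$ hash functions and assign an independent uniform bit to each bucket. Two points with collision probability $p$ differ in each bit with probability $(1-p)/2$. Fix $b>1$ with $b^2$ slightly below $(1-p_2)/(1-p_1)$. By Chernoff bounds, with probability at least $0.9$ the resulting vectors separate near pairs from pairs farther than $\varepsilon$ by a Euclidean factor $b$. Apply Fact 2.1 and verify its answers in the original metric. The exponent $1/(2b^2-1)$ can be made arbitrarily close to $\rho_{\rm emb}$. $\square$

We now turn to the two clustering phases.

**Lemma A.5.** *Every point of $\widehat C$ is $\varepsilon$-core. With probability at least $1-\delta/2$, the set $\widehat C$ contains every $(\varepsilon/c)$-core point.*

*Proof.* The first claim holds because $D(y)\subseteq N_\varepsilon(y)$.

Let $y$ be $(\varepsilon/c)$-core, with deficit $g=m-|D(y)|>0$ before an iteration. Choose $g$ near points outside $D(y)$. With probability at least $1/2$, a given chosen point shares its group with no other chosen point and no point of $D(y)$. Its block then answers $y$ with probability at least $1/2$. Such answers are new and distinct.

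The expected deficit therefore shrinks by a factor $3/4$ per iteration, and is at most $\delta/(2n)$ at the end. Markov's inequality and a union bound finish the proof. $\square$

**Lemma A.6.** *At radii $(r,R)$, Algorithm 2 makes $O(\log n\log(n/\delta))$ searches and merges only along pairs at distance at most $R$. With probability at least $1-\delta/2$, it puts each near pair in $P_1\times P_2$ into one component.*

*Proof.* In each phase, every live component either retires or merges with another. The number of live components thus at least halves. There are $O(\log n)$ phases, and at most $2n$ live components summed over all phases.

Suppose that a near pair in $P_1\times P_2$ joins a live component to another live component. In each trial, with probability at least $1/8$, the first is blue, the second is red, and the blue endpoint is answered. The first component therefore retires with probability at most $\delta/(4n)$.

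By a union bound, with probability at least $1-\delta/2$ no such component ever retires. By induction on the phases, no near pair in $P_1\times P_2$ then leaves a retired component. $\square$

**Lemma A.7.** *We have $\rho^*<\rho_{\rm LSH}$. If $p_2<1/2$, then also $\rho^*<\rho_{\rm emb}$.*

*Proof.* Let $p_2<1/2$. The function $z\mapsto\ln\frac{K^{1+z}-1}{K-1}$ is increasing and strictly concave. Its values at $0$, $\rho^*$ and $1$ are $0$, $\ln(1/p_1)$ and $\ln(1/p_2)$. Hence $0<\rho^*<\rho_{\rm LSH}$.

Next, (1) gives

$$\sigma_0=\frac{p_1-p_2}{1-p_2}=\frac{K-K^{\rho^*}}{K^{1+\rho^*}-1}=\frac{\sinh\big(\frac{1-\rho^*}2\ln K\big)}{\sinh\big(\frac{1+\rho^*}2\ln K\big)}. \tag{10}$$

Since $\sinh(z)/z$ is increasing for $z>0$, we get $\sigma_0<(1-\rho^*)/(1+\rho^*)$. Equivalently, $\rho^*<(1-\sigma_0)/(1+\sigma_0)=\rho_{\rm emb}$.

Finally, let $p_2\ge1/2$ and $z=\rho_{\rm emb}\in(0,1)$. The function $p\mapsto p^z-1+\frac{2z}{1+z}(1-p)$ is concave and vanishes at $1$. It is positive at $1/2$, because $2^z<1+z$. Its value at $p_2$, which is $p_2^z-p_1$, is therefore positive. This says $z<\rho_{\rm LSH}$. $\square$

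*Proof of Theorem 3.1.* By Lemmas A.5 and A.6, each output cluster consists of $\varepsilon$-core points connected by pairs at distance at most $\varepsilon$. With probability at least $1-\delta$, all $(\varepsilon/c)$-core points are present and all near pairs among them are joined. This is Definition 2.2.

To run $\mathrm{Search}(A,P)$ in Algorithm 1, split the queries into at most $m$ sets of size at most $\lceil n/m\rceil$. An iteration then makes at most $3m^2$ calls to Lemma A.4, at total cost $O(Tm^2(n/m)^{1+\rho^*+\eta})$. Applying Lemma A.4 with $\eta/2$, the cost of Link is $O(Tn^{1+\rho^*+\eta}\log(n/\delta))$. These bounds give the stated runtime, and Lemma A.7 gives the comparisons. $\square$

*Proof of Corollary 3.1.* Near pairs have $|x\cap y|\ge p_1s$, pairs farther than $\varepsilon$ have $|x\cap y|\le p_2s$, and $p_2<1/2$.

Fix a small $\tau>0$ and select each element of the universe independently with probability $\tau/s$, drawing these choices lazily. Let $h(x)$ be the selected element of $x$ if there is exactly one, and $\perp$ otherwise. Every set has $\Pr[h(x)\ne\perp]=q_0:=\tau(1-\tau/s)^{s-1}$, and

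$$\Pr[h(x)=h(y)\ne\perp]=q_0\,\frac{|x\cap y|}s\,(1-\tau/s)^{|y\setminus x|}.$$

The last factor lies in $[1-\tau,1]$.

Run Algorithm 3 without ever marking $\perp$. In Lemma A.2, the sums over the other buckets satisfy

$$\mathbb E\sum_i\mu_i=\mathbb E\sum_i\nu_i=q_0,\qquad\mathbb E\sum_i\mu_i\nu_i\le q_0(p_2+\zeta).$$

So both terms linear in $\gamma$ in $Q$ are multiplied by $q_0\ge\tau(1-\tau)$, and $p_1$ is replaced by $(1-\tau)p_1$. The rest of the proof is unchanged. Since $\rho^*$ is continuous in $p_1$, a small enough $\tau$ is absorbed into $\eta$. $\square$

### A.2 PROOF OF THEOREM 3.2

*Proof of (a).* Run Algorithm 1 with $\delta=1/n$, implementing searches by Fact 2.1. Let $z=\sqrt{1-\kappa}$, so that a block has $O(n^{z^2})$ points. If $z\ge\sigma$, choose

$$\sqrt{\rho_q}=\frac{z-\sigma}{z\sqrt{1-\sigma^2}},\qquad\sqrt{\rho_u}=\frac{1-z\sigma}{z\sqrt{1-\sigma^2}}.$$

The condition of Fact 2.1 holds with equality, and $z^2(1+\rho_u)=1+z^2\rho_q=1+e$. If $z<\sigma$, choose $\rho_q=0$ and $1+\rho_u=\sigma^{-2}$. In both cases, each of the at most $3m$ blocks costs $dn^{1+e+o(1)}$.

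Link costs $dn^{1+(1-\sigma)/(1+\sigma)+o(1)}$, and this is within the bound because $\kappa+e\ge(1-\sigma)/(1+\sigma)$. Indeed, $\kappa+e=(1-z\sigma)^2/(1-\sigma^2)$ in the first case, and $\kappa>1-\sigma^2$ in the second. $\square$

*Proof of (b).* Let $r=\varepsilon/c$, $b=c/5$ and $\sigma_b=1-1/b^2$. Since $m\le n$, we have $b^2\ge2$. Also $n/m\le n^{1-2/b^2}\le n^{\sigma_b^2}$.

Assume $n$ is large, and sample each point into $S$ independently with probability $4\ln n/m$. Let $L=\lceil24\ln n\rceil$. By Chernoff and union bounds, the following hold with high probability:

- $|S|=\tilde O(n/m)$.
- Every $r$-core point has a point of $S$ within distance $r$.
- If $|N_{2br}(x)\cap S|\ge L$, then $|N_{2br}(x)|\ge m$.

A search with factor $b$ between a subset of $S$ and a subset of $P$ takes time $dn^{1+o(1)}$ in either direction. When the data lie in $S$, use Fact 2.1 with $\rho_q=0$ and $1+\rho_u=\sigma_b^{-2}$. When the queries lie in $S$, use $\rho_u=0$ and $\rho_q=1-\sigma_b^2$. We repeat each search $O(\log n)$ times, so with high probability every query with a near point is answered. The algorithm makes polylogarithmically many such searches, in four stages.

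1. Repeat $16L$ times: split $S$ randomly into $2L$ groups and search each group at radii $(2r,2br)$, with $P$ as queries. Let $D(x)$ be the set of answers for $x$. Call $x$ *saturated* if $|D(x)|\ge L$.
2. Call $s\in S$ *heavy* if it lies in at least $m$ sets $D(x)$, or if a search of the saturated points at radii $(2r,2br)$ answers $s$. Let $S'$ be the set of heavy points.
3. Let $\widehat C$ consist of $S'$ and the points answered by $\mathrm{Search}(S',P)$ at radii $(r,br)$.
4. Return $\mathrm{Link}(\widehat C,S')$ at radii $(2r,2br)$, with $\delta=1/n$.

Suppose that during stage 1 we have $|D(x)|<L$, and some point of $S\cap N_{2r}(x)$ is missing from $D(x)$. With probability at least $1/4$, its group avoids $D(x)$ and supplies a new answer. By a Chernoff bound, with high probability every unsaturated $x$ ends with $D(x)\supseteq S\cap N_{2r}(x)$.

A saturated point has $m$ points within distance $2br$. Hence a heavy point has $m$ points within distance $4br$, and every point of $\widehat C$ has $m$ points within distance $5br=\varepsilon$. Link uses only pairs at distance at most $2br\le\varepsilon$. So each output cluster lies in an $\varepsilon$-cluster.

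Conversely, let $p$ be $r$-core and take $s\in S\cap N_r(p)$. All points of $N_r(p)$ are within distance $2r$ of $s$. If one of them is saturated, the search in stage 2 answers $s$. Otherwise $s\in D(x)$ for every $x\in N_r(p)$. In both cases $s$ is heavy, so $p\in\widehat C$.

Any $r$-core point within distance $r$ of $p$ also lies in $\widehat C$ and is within distance $2r$ of $s$. By Lemma A.6, both points are joined to $s$. So each $r$-cluster lies in an output cluster. $\square$

### A.3 PROOF OF THEOREM 3.3

We use the sharp hypercontractive inequality for the uniform measure on $[q]^d$ (Wolff, 2007; see O'Donnell, 2014, Theorem 10.18 and tensorization). Let $\mathrm T_z$ be the noise operator that keeps each coordinate with probability $z$ and otherwise resamples it. For $1/2<\theta<1$ and $K=q-1$,

$$\|\mathrm T_z g\|_2\le\|g\|_{1/\theta}\qquad\text{when}\qquad z^2=\frac{\sinh((1-\theta)\ln K)}{\sinh(\theta\ln K)}.$$

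*Proof of Theorem 3.3.* Take $\theta=(1+\rho^*)/2$. By (10), $z^2=\sigma_0$. Let $v_i$ be the product of the densities of $F_i$ and $G_i$. By Cauchy–Schwarz, the planted pair lies in $F_i\times G_i$ with probability

$$\langle\mathrm T_z\mathbf 1_{F_i},\mathrm T_z\mathbf 1_{G_i}\rangle\le v_i^\theta.$$

Hence $\sum_iv_i^\theta\ge1/2$. Each of the other $n^2-1$ pairs consists of two independent uniform strings. Since $1+t\ge t^\theta$ for $t\ge0$, the expected cost is at least

$$\sum_i\big(1+(n^2-1)v_i\big)\ge(n^2-1)^\theta\sum_iv_i^\theta=\Omega(n^{1+\rho^*}).\qquad\square$$
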